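\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\emp}{\mathtt{emp}}
\newcommand{\pt}{\mathtt{pt}}
\newcommand{\ls}{\mathtt{ls}}
\newcommand{\tree}{\mathtt{tree}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\hp}{\mathfrak{h}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\size}{\mathit{size}}
\newcommand{\cost}[1]{\|#1\|}
\newcommand{\twoexp}{\mbox{$2$-$\mathsf{EXPTIME}$}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Frame Inference, Bi-Abduction and Entailments With Unknown Formulas
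in Separation Logic of Bounded Tree Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding the formulas that make a Separation Logic
entailment valid. The inductive definitions are progressing, connected and
established, the only theory is equality, and solutions are formulas over
prescribed predicates, possibly with disjunctions and of unbounded size.
We prove three results.
(i) The existence of a frame is \twoexp-complete, whether or not new
predicates of the same kind may be introduced.
(ii) Bi-abduction is undecidable. It is \twoexp-complete if the left-hand side
is quantifier-free and the antiframe must be entirely consumed by the
right-hand side.
(iii) Solvability is decidable for recursion-free systems of entailments with
unknown formulas on both sides, provided the existential variables of the
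solutions are allocated and are passed only to parameters that always occur in
the heap. With recursion, solvability is undecidable.
\end{abstract}

\section{Introduction}

Separation Logic (SL) \cite{IO01,Rey02} is the assertion language of many tools
that verify programs with pointers. Its separating conjunction lets a procedure
be specified on the part of the memory that it touches, and its inductive
predicates describe data structures of unbounded size. Entailment is
undecidable for arbitrary inductive definitions \cite{AGH14}. Iosif, Rogalewicz
and Simacek \cite{IRS13} showed that it is decidable under three conditions,
called progress, connectivity and establishment, which ensure that models have
bounded tree width. The problem is then \twoexp-complete
\cite{PZ20,MPZ23,EIP20}. Echenim and Peltier \cite{EP22} gave a complete
sequent calculus for this fragment, and concluded by proposing to extend it to
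bi-abduction.

Such an extension matters because a verifier is seldom given both sides of an
entailment. To call a procedure with precondition $\psi$ in a state described
by $\phi$, it must find a \emph{frame} $Y$ such that $\phi\models\psi*Y$
\cite{BCO05}. If a part of the precondition is missing, it must also find an
\emph{antiframe} $X$, consistent with $\phi$, such that $\phi*X\models\psi*Y$.
This is \emph{bi-abduction} \cite{CDOY11}. A sequence of calls yields a system
of entailments in which each frame must be strong enough for the calls that
follow. Spatial interpolation \cite{ABCK15} is a problem of the same kind.
Decision procedures and complexity bounds are known for abduction with list
segments \cite{GKO11} and for bi-abduction with arrays \cite{BGK17}. Proof
search methods handle richer assertions \cite{LGQC14,LSQ18,CL20,HPR22}, but to
our knowledge none of them decides the existence of a solution in the fragment
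of \cite{IRS13}. An entailment checker does not suffice for this purpose. It
can test each candidate, but it gives no bound on the size of the candidates to
be tested. Nor is it enough that every model of $\phi$ contain a model of
$\psi$, since the remainders may not be covered by any one formula
(Example~\ref{ex:frame}).

In the present paper, we determine the status of these problems for
progressing, connected and established definitions with equations and
disequations. As in \cite{EP22}, formulas may contain disjunctions.
\begin{enumerate}
\item The existence of a frame over a given set of predicates is
\twoexp-complete (Theorem~\ref{th:complexity}). Thus it is no harder than
checking an entailment.
\item Bi-abduction is undecidable (Theorem~\ref{th:undec}). It becomes
\twoexp-complete if $\phi$ is quantifier-free and solutions are required to be
\emph{lean}, meaning that no cell of the antiframe is left over in the frame
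(Theorem~\ref{th:complexity}).
\item If a frame or a lean solution can be written with newly invented
predicates of the fragment, then one can be written with the original
predicates and their partial unfoldings with one hole
(Theorem~\ref{th:contexts}). The partial unfoldings that \cite{EP22} uses to
prove entailments therefore suffice for these problems as well, and predicate
invention does not change their complexity.
\item Our most general result is that solvability is decidable for all
\emph{recursion-free} systems of entailments with unknown formulas
(Theorem~\ref{th:main}). Unknowns may occur on both sides, any number of times.
Solutions are required to be \emph{proper}, which is a form of establishment
(Definition~\ref{def:proper}). We deduce that interpolation and definability
are decidable for quantifier-free formulas over predicates whose parameters
always occur in the heap (Corollary~\ref{cor:interp}). So is the existence of a
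weakest proper lean antiframe, for quantifier-free $\phi$
(Theorem~\ref{th:weakest}). Recursive systems are undecidable
(Theorem~\ref{th:rec}).
\end{enumerate}
In all the decidable cases a solution can be computed when one exists.

The proofs treat the existence of a formula as a boundedness question: is there
a number $n$ such that each heap can be described, precisely enough, with $n$
atoms? For regular languages, this idea goes back to Hashiguchi
\cite{Has82,Has83}, and boundedness on trees was shown decidable by Colcombet
and L\"oding \cite{CL10}. Systems need a further step, because whether a
formula is precise enough for one unknown is itself a boundedness question
about the next. We show that the answer to that question is a monadic
second-order property of the formula (Lemmas~\ref{lem:sums} and
\ref{lem:left}). The unknowns can then be eliminated one after the other.

\section{Preliminaries}

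\subsection{Syntax and Semantics}

We follow the notation of \cite{EP22}. Given a number $\kappa\geq1$ of fields,
\emph{formulas} are defined by
\[
\phi ::= \emp \mid x\approx y \mid x\not\approx y \mid
x\mapsto(y_1,\dots,y_\kappa)\mid p(\vec x)\mid \phi*\phi\mid
\phi\vee\phi\mid\exists x.\,\phi .
\]
A \emph{symbolic heap} is an existentially quantified separating conjunction of
atoms. By distributivity, a formula is equivalent to a disjunction of at most
exponentially many symbolic heaps of linear size, called its \emph{disjuncts}.
Predicates are defined by a finite set $\R$ of rules
\[
p(x_1,\dots,x_n)\Leftarrow\exists\vec u.\;
x_1\mapsto(y_1,\dots,y_\kappa)*\rho ,
\]
whose bodies have no free variables other than $x_1,\dots,x_n$. Here $\rho$ is
a separating conjunction of equations, disequations, and predicate atoms whose
first arguments are among $y_1,\dots,y_\kappa$. Rules of this form are
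\emph{progressing} and \emph{connected}.

We assume that $\R$ defines a predicate $\pt$ by the rule
$\pt(x,\vec y)\Leftarrow x\mapsto\vec y$, and outside the rules we regard
points-to atoms as $\pt$-atoms. A \emph{vocabulary} $\Sigma$ is a set of
predicates of $\R$ containing $\pt$. A \emph{$\Sigma$-formula} is a formula
whose predicates are in $\Sigma$. The set $\R$ and the vocabularies are always
part of the input.

A \emph{store} $\st$ maps variables into a countably infinite set of
\emph{locations}. A \emph{heap} $\hp$ is a finite partial map from locations to
$\kappa$-tuples of locations. A \emph{cell} of $\hp$ is a tuple
$(\ell,\hp(\ell))$, often identified with its address $\ell$. The set of
locations occurring in cells is $\loc(\hp)$. Those in $\dom(\hp)$ are
\emph{allocated} and the others are \emph{dangling}. The relation
$(\st,\hp)\models\phi$ is the usual one. In particular, equations and
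disequations hold only in the empty heap, a points-to atom describes exactly
one cell, $*$ denotes the union $\uplus$ of heaps with disjoint domains, and a
predicate atom holds if one of its predicate-free unfoldings does. Stores need
not be injective. Satisfaction is invariant under permutations of locations.

\begin{example}\label{ex:rules}
List segments ($\kappa=1$) and binary trees ($\kappa=2$) are defined by:
\[
\begin{array}{l@{\qquad}l}
\ls(x,y)\Leftarrow x\mapsto(y) &
\ls(x,y)\Leftarrow\exists z.\,x\mapsto(z)*\ls(z,y)\\
\tree(x)\Leftarrow x\mapsto(x,x) &
\tree(x)\Leftarrow\exists y,z.\,x\mapsto(y,z)*\tree(y)*\tree(z).
\end{array}
\]
\end{example}

An \emph{instance} of a rule or of a symbolic heap is obtained by replacing all
its variables with locations, so that its equations and disequations are true.
A \emph{parse} of $\hp$ assigns to each cell a rule instance whose points-to
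atom is that cell, and arranges the cells in a forest. The heads at the
children of a cell must be, as a multiset, the predicate atoms in the body at
that cell. A heap satisfies a separating conjunction of instantiated predicate
atoms iff it has a parse with exactly these heads at its roots. Note that each
child is a field of its parent.

\subsection{Establishment}

\begin{definition}
$\R$ is \emph{established} if, in every predicate-free unfolding of an atom,
each existential variable is linked by a possibly empty chain of equations to
the left-hand side of a points-to atom or to an argument of the initial atom.
\end{definition}

The second alternative makes this condition slightly more liberal than that of
\cite{EP22}. All sets of rules are assumed to be progressing, connected and
established. The next lemma and Lemma~\ref{lem:mso} are essentially those of
\cite{IRS13}. In a tree decomposition of a heap, every cell must be contained
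in a bag.

\begin{lemma}\label{lem:basic}
Let $(\st,\hp)\models\phi$, where $\phi$ has $d$ quantifiers. At most $d$
dangling locations of $\hp$ lie outside $\st(\fv(\phi))$, and $\hp$ has a tree
decomposition with bags of size at most $\size(\phi)+\size(\R)$.
\end{lemma}
\begin{proof}
Take a parse for an instance of a disjunct of $\phi$, and let $L$ be the set of
locations in this instance. The bag of a cell consists of $L$ and the locations
in its rule instance. Join the roots to a new node with bag $L$. Suppose a
variable of a rule instance has value $\ell\notin L$. By establishment, it is
linked by equations and parameter passing to the address of a cell. Hence
$\ell$ is allocated, and the bag is joined to that of the cell $\ell$ by a path
of bags containing $\ell$. Both assertions follow.
\end{proof}

\subsection{Monadic Second-Order Logic}

We use monadic second-order logic (MSO) on finite nonempty structures, and rely
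on three classical results, all of which are effective.

First, MSO formulas on trees can be translated into tree automata, and the
structures of tree width at most $k$ can be interpreted in binary trees, with
leaves as elements. In particular, MSO satisfiability is decidable on these
structures. Second, MSO formulas can be translated backwards along MSO
transductions and along quotients by definable equivalence relations. See
\cite{CE12} for both results.

The third is the \emph{composition theorem} \cite{She75,BCL08}. Given a
structure $I$ and structures $(A_e)_{e\in I}$, their \emph{sum} is the disjoint
union of the $A_e$, equipped with the relation ``belongs to the same summand''
and with the relations of $I$, lifted to the elements of the summands. For
every MSO sentence $F$ one can compute MSO sentences $F_1,\dots,F_t$ and $F'$
such that the sum satisfies $F$ iff $(I,\tau)\models F'$, where the label
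$\tau(e)\in\{0,1\}^t$ lists the truth values of $F_1,\dots,F_t$ in $A_e$. We
call $\tau(e)$ the \emph{type} of $A_e$. If $I$ is fixed, then $F$ is
equivalent to a Boolean combination of sentences about individual summands.

A heap with some distinguished locations is represented by a structure with one
binary relation for each field. The carrier is any finite set containing
$\loc(\hp)$ and the distinguished locations. A property of a heap, of locations
and of sets of cells is \emph{definable} if one can compute an MSO formula that
expresses it for every choice of the carrier. Definable properties are closed
under quantification over all locations. Indeed, a witness either belongs to
the carrier or can be taken to be one new isolated element, and adding such an
element is a transduction.

\begin{lemma}\label{lem:mso}
For every formula $\phi(\vec x)$, the property ``the cells in $H$ form a model
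of $\phi(\vec x)$'' is definable.
\end{lemma}
\begin{proof}
It suffices to treat an atom $p(\vec x)$. Use set variables to choose a rule
for each cell of $H$. Each predicate atom of the rule designates a child,
namely the field holding its first argument. Require that these choices form an
unfolding tree of $p(\vec x)$ in which each cell of $H$ occurs once. On pairs
consisting of a cell and a variable of its rule, the equivalence generated by
parameter passing and equations is MSO-definable. The parameters at the root
and the variables of points-to atoms have prescribed values, and by
establishment every class contains such a variable. Require that each class
receive only one value and that the disequations hold.
\end{proof}

\section{Bounded Costs}

A function with values in $\mathbb N\cup\{\infty\}$ is \emph{bounded} on a
class if some $n\in\mathbb N$ bounds its values on that class. Our automata are
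nondeterministic and run on finite trees whose nodes have zero or two children.
They have leaf transitions $a\to q$ and binary transitions $a(q_1,q_2)\to q$,
where $q$ is called the \emph{target}.

Decidability in the following lemma is known \cite{CL10}. We need the time
bound, so we give a proof, which adapts Boja\'nczyk's game for words
\cite{Boj15}.

\begin{lemma}\label{lem:game}
Let $\A$ and $\B$ be automata of total size $N$, where some leaf transitions of
$\B$ are marked. Define the cost of a tree as the least number of leaves at
which an accepting run of $\B$ uses a marked transition, or $\infty$ if there
is no accepting run. One can decide in time $2^{N^{O(1)}}$ whether the cost is
bounded on $L(\A)$, and compute a bound if it is.
\end{lemma}
\begin{proof}
Add to the states of $\B$ a bit recording whether a marked transition has been
used. A binary transition is \emph{heavy} if the bit is set in both children.
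The \emph{weight} of a run is the largest number of heavy transitions on a
branch. A run with $m$ marked leaves and weight $w$ satisfies
$w\leq m\leq2^w$. We may thus replace the cost of $t$ with the least weight
$c(t)$ of an accepting run. Let $Q$ be the set of states of $\B$.

Consider a game with positions $(p,S)$, where $p$ is a state of $\A$ and
$S\subseteq Q$. Initially Spoiler picks a final state $p$, and $S$ is the set
of final states of $\B$. In each round Spoiler makes one of the following
moves, and he loses if he cannot move.
\begin{itemize}
\item He picks a transition $a\to p$. The play ends, and he wins iff $\B$ has
no transition $a\to q$ with $q\in S$.
\item He picks a transition $a(p_1,p_2)\to p$, and a direction in $\{1,2\}$ for
each transition $a(q_1,q_2)\to q$ of $\B$ with $q\in S$. Duplicator picks
$i\in\{1,2\}$ and a set $T$ of transitions that were given direction $i$. The
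next position is $(p_i,S')$, where $S'$ consists of the states $q_i$ of the
transitions in $T$.
\end{itemize}
A \emph{trace} is a sequence of transitions from the successive sets $T$, in
which the selected child state of each transition is the target of the next.
Spoiler wins an infinite play iff some trace has infinitely many heavy
transitions. This condition is recognized by a B\"uchi automaton with $O(|Q|)$
states, hence by a deterministic parity automaton with $2^{O(|Q|\log|Q|)}$
states and $O(|Q|)$ priorities \cite{Pit07}. The product is a parity game with
$M=2^{N^{O(1)}}$ positions. It is positionally determined and can be solved
within the stated time.

\emph{If Duplicator wins, then $c(t)\leq M|Q|$ for all $t\in L(\A)$.} Fix a
positional winning strategy in the product. For a node $v$ of $t$, let $c_v(q)$
be the least weight of a run on the subtree at $v$ that ends in $q$. Let
Spoiler follow an accepting run of $\A$ on $t$, giving each transition a
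direction $i$ that maximizes $c_{vi}(q_i)$. Then $c_v(q)\leq c_{vi}(q_i)+1$ if
the transition is heavy, and $c_v(q)\leq c_{vi}(q_i)$ otherwise. The play ends
at a leaf, where some state of $S$ has value $0$. This state ends a trace,
which must contain at least $c(t)$ heavy transitions. If $c(t)>M|Q|$, then two
of them have the same target and are taken from the same position of the
product. By repeating the rounds between them forever, Spoiler defeats the
strategy, a contradiction.

\emph{If Spoiler wins, then $c$ is unbounded on $L(\A)$.} Fix a winning
strategy and a number $n$. Duplicator maintains a counter for each state of
$S$, initially $0$. The value of a transition is the counter of its target,
plus $1$ if it is heavy. Having chosen $i$, she keeps a transition with
direction $i$ iff its value is at most $n$ and is least among those with
direction $i$ and the same $q_i$. This value becomes the counter of $q_i$. The
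number of heavy transitions in a trace then equals the counter of its last
state, so she wins all infinite plays. Consequently all these plays are finite,
whatever directions she chooses. By K\"onig's lemma they form a finite tree
$t\in L(\A)$. Suppose that $\B$ has an accepting run of weight at most $n$ on
$t$, and follow it from the root in the directions given by Spoiler. By
induction, its current state is in $S$, with a counter at most the number of
heavy transitions met so far. Spoiler thus loses at the leaf, a contradiction.
Hence $c(t)>n$.
\end{proof}

For an MSO formula $F(Z)$ with a free set variable $Z$, let
\[
\cost F(A)=\min\{\,|Z| : A\models F(Z)\,\},\qquad\text{where }
\min\emptyset=\infty .
\]

\begin{corollary}\label{cor:bounded}
Given $F(Z)$, a number $k$ and an MSO-definable class $\K$ of structures of
tree width at most $k$, one can decide whether $\cost F$ is bounded on $\K$,
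and compute a bound if it is.
\end{corollary}
\begin{proof}
Interpret the structures in trees, with leaves as elements. Take for $\A$ an
automaton for $\K$, and for $\B$ an automaton for $F$ that guesses $Z$ and uses
marked transitions at its elements.
\end{proof}

The next lemma turns boundedness into a definable property. It requires no
bound on the tree width of the index structure.

\begin{lemma}\label{lem:sums}
For each label $a$ in a finite set, let $\K_a$ be an MSO-definable class with a
known bound on its tree width. For a labeled structure $I$, let
$\mathit{Sum}(I)$ be the class of sums over $I$ in which $A_e\in\K_a$ whenever
$e$ has label $a$. Given $F(Z)$, one can compute an MSO sentence that holds in
$I$ iff $\cost F$ is bounded on $\mathit{Sum}(I)$.
\end{lemma}
\begin{proof}
Apply the composition theorem to $F$, regarding $Z$ as a unary relation. For a
set $B$ of types, let $c_B(A)$ be the least size of a set $Z$ such that the
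type of $(A,Z)$ is in $B$. Call $B$ \emph{expensive} for $a$ if $c_B$ is
unbounded on $\K_a$. The expensive sets can be computed by
Corollary~\ref{cor:bounded}. We claim that $\cost F$ is unbounded on
$\mathit{Sum}(I)$ iff the following holds:
\begin{quote}
$(\dagger)$ One can choose for each $e\in I$ a set $B_e$, expensive for the
label of $e$, so that every labeling $\tau$ with $(I,\tau)\models F'$ satisfies
$\tau(e)\in B_e$ for some $e$.
\end{quote}
Since there are finitely many types, $(\dagger)$ is an MSO property of $I$, and
its negation is the required sentence.

Assume $(\dagger)$. Given $n$, choose summands with $c_{B_e}(A_e)>n$ for all
$e$. If $Z$ satisfies $F$ in their sum, then for some $e$ the type of
$(A_e,Z\cap A_e)$ is in $B_e$. Hence $|Z|>n$.

Conversely, assume that $\cost F$ is unbounded. For each $n$, choose summands
$A_e^n$ whose sum has a cost greater than $n|I|$, and let $B_e^n$ be the set of
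types $b$ such that $c_{\{b\}}(A_e^n)>n$. Suppose that $(I,\tau)\models F'$ and
$\tau(e)\notin B^n_e$ for all $e$. Then each $\tau(e)$ is realized by a subset
of $A^n_e$ of size at most $n$. The union of these subsets satisfies $F$ and
has size at most $n|I|$, which is impossible. Finally, some family $(B_e)$
equals $(B_e^n)$ for infinitely many $n$. For these $n$ we have
$c_{B_e}(A^n_e)>n$, so each $B_e$ is expensive and $(\dagger)$ holds.
\end{proof}

\section{Frame Inference and Bi-Abduction}\label{sec:frames}

\begin{definition}\label{def:problems}
Let $\phi,\psi$ be formulas and let $\Sigma$ be a vocabulary. A \emph{frame} is
a $\Sigma$-formula $Y$ such that $\phi\models\psi*Y$. A \emph{bi-abduction
solution} is a pair $(X,Y)$ of $\Sigma$-formulas such that $\phi*X$ is
satisfiable and $\phi*X\models\psi*Y$. The solution is \emph{lean} if, whenever
$(\st,\hp_1)\models\phi$ and $(\st,\hp_2)\models X$ with $\hp_1,\hp_2$
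disjoint, there is a heap $\hp_3\subseteq\hp_1$ such that
\[
(\st,\hp_3)\models Y\quad\text{and}\quad
(\st,(\hp_1\setminus\hp_3)\uplus\hp_2)\models\psi .
\]
\end{definition}

A lean antiframe thus supplies only cells that $\psi$ uses. No syntactic
restriction is placed on $X$ and $Y$ in this section.

\begin{example}\label{ex:frame}
For $\phi=\ls(x,y)$ and $\psi=\exists z.\,x\mapsto(z)$, the formula
$\emp\vee\exists z.\,\ls(z,y)$ is a frame. Now let $\phi=\tree(x)$,
$\psi=\exists y.\,y\mapsto(y,y)$ and $\Sigma=\{\pt,\tree\}$. Every model of
$\phi$ contains a model of $\psi$, but there is no frame. Indeed, remove a leaf
from a complete tree of depth $n$. Each of its $n$ ancestors then reaches a
dangling location, whereas models of $\tree$ have none. So the remainder cannot
be described with fewer than $n$ points-to atoms.
\end{example}

\subsection{Heap Splitting}

A \emph{split} of $(\st,\hp)$ consists of a parse of $\hp$, an instance of a
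disjunct of $\psi$ that agrees with $\st$ on the free variables, and an
injective assignment of the predicate atoms of this instance to roots having
these atoms as heads. The other roots are the \emph{frame roots}, and their
predicates must be in $\Sigma$. The cells in their trees are \emph{left over}.

Let $Y_n$ be the disjunction of all separating conjunctions of at most $n$
closed formulas $\exists\vec z.\,p(\vec z)$, with $p\in\Sigma$ and $\vec z$ a
tuple of distinct variables. Every $\Sigma$-formula entails some $Y_n$.
Moreover, $(\st,\hp)\models\psi*Y_n$ iff $(\st,\hp)$ has a split with at most
$n$ frame roots. Hence a frame exists iff the least number of frame roots in a
split is bounded on the models of $\phi$.

Let $V_0=\fv(\phi)\cup\fv(\psi)$, and let $V$ consist of $V_0$ and one new
variable for each quantifier of $\psi$. Put
$k=|V|+\size(\phi)+\size(\psi)+\size(\R)$. Fix the values of $\st$ on $V$.
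There are exponentially many choices, up to a permutation of locations.

A \emph{code} is a binary tree in which each node carries at most $k$
\emph{names} from a fixed set of $2k$ names. The elements of $\st(V)$ are names
and occur in every node. A leaf may also carry one cell, written with its
names. A \emph{location} of the code is a maximal connected set of occurrences
of one name. If no location is the address of a cell at two leaves, then the
code denotes a heap, up to a renaming outside $\st(V)$. A tree decomposition
can be made binary, with each cell at its own leaf, and names can be assigned
from the root downwards. By Lemma~\ref{lem:basic}, every subheap of a model of
$\phi$ or $\psi$ therefore has a code.

\begin{lemma}\label{lem:automaton}
One can construct in exponential time an automaton $\B$ that accepts only codes
of heaps, and whose leaf transitions may declare the cell to be left over or to
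be a frame root, with the following property. On a code of $\hp$, there is an
accepting run with given declarations iff $(\st,\hp)$ has a split with exactly
these left-over cells and frame roots.
\end{lemma}
\begin{proof}
A rule instance may mention locations that have no name at the leaf holding its
cell. We transport them with a second set of $2K$ names, called \emph{wire
names}, where $K$ is polynomial and is fixed below. A \emph{wire} is a maximal
connected set of occurrences of a wire name. The automaton guesses the
following annotation.
\begin{itemize}
\item Each node carries at most $K$ wire names, and an injection from its names
to its wire names. A name may also have a \emph{call}. This is a predicate atom
over the wire names of the node, whose first argument is the image of the name,
and which is colored ``used'' or ``left over''. Adjacent nodes agree on the
image and on the call of each name that they share.
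\item All nodes carry the same instance of a disjunct of $\psi$, over wire
names occurring in every node. A free variable $x$ is replaced with the image
of $\st(x)$.
\item A leaf with a cell carries a rule instance over its wire names. Its
points-to atom is the image of the cell, and its head is the call of the
address. Each predicate atom in its body is the call of a field, with the same
color as the head. We say that this atom \emph{claims} the field.
\item Such a leaf may claim its own address in one of two ways. It may declare
a frame root, if its head is left over and has a predicate in $\Sigma$. Or it
may select an atom of the instance of $\psi$, if its head is used and equals
that atom.
\end{itemize}
In these instances, distinct wire names count as distinct values. The automaton
checks four conditions:
\begin{enumerate}
\item[(a)] each location is either allocated once and claimed once, or neither
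allocated nor claimed;
\item[(b)] each predicate atom of the instance of $\psi$ is selected once;
\item[(c)] the relation from a cell to the fields claimed by its body is
acyclic;
\item[(d)] distinct locations are mapped to distinct wires.
\end{enumerate}
For (a) and (b), it counts up to $2$ for each current name and for each atom,
and tests a location when its name disappears. For (c), it stores the
reachability relation between current names induced by the leaves below. This
suffices because a path can pass from one subtree to its sibling only at a
location named in their parent. For (d), it counts up to $2$, for each current
wire name, the locations mapped to that wire, each location being counted when
its name disappears. The names at the root are treated by the choice of final
states. Annotations and stored data have polynomial length, so the automaton
has exponential size.

Given an accepting run, regard the wires as locations. By (d), the cells form a
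copy of $\hp$. The call of a location denotes the same atom at all nodes where
the location occurs. Hence the atom that claims a field is the head of the rule
instance at that field. By (a)--(c) we obtain a split, and the colors identify
its left-over cells.

Conversely, take a split. At each node, collect the locations named there, the
arguments of the heads at those of them that are allocated, the locations in
the instance of $\psi$ and, at a leaf with a cell, those in its rule instance.
Let $K$ be a polynomial bound on the size of these sets. Assign wire names from
the root downwards, so that adjacent nodes share a wire name exactly for the
locations that they both collect. The split then determines an annotation
satisfying (a)--(c). Each wire stands for a single location, so (d) holds as
well.
\end{proof}

Applying the lemma to $\phi$ instead of $\psi$, and forbidding frame roots, we
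obtain an automaton $\A$ of exponential size that accepts exactly the codes of
the models of $\phi$.

\subsection{Complexity}

A structure $(\st,\hp_2)$ is \emph{compatible} with $\phi$ if
$(\st,\hp_1)\models\phi$ for some $\hp_1$ disjoint from $\hp_2$. It is a
\emph{witness} if moreover there is an $n$ such that, for every such $\hp_1$,
the structure $(\st,\hp_1\uplus\hp_2)$ has a split with at most $n$ frame roots
and no left-over cell in $\hp_2$.

\begin{lemma}\label{lem:witness}
A lean solution exists iff there is a witness $(\st,\hp_2)$ such that $\hp_2$
has a code and all its dangling locations are in $\st(V)$.
\end{lemma}
\begin{proof}
Given such a witness, let $X$ describe it up to renaming. This formula has one
points-to atom for each cell, an existential variable for each location outside
$\st(V)$, and all the true equations and disequations between these variables
and those of $V$. Then $(X,Y_n)$ is lean.

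Conversely, let $(X,Y)$ be lean. Since $\phi*X$ is satisfiable, $X$ has a model
$(\st,\hp_2)$ compatible with $\phi$. It is a witness, because $Y$ entails some
$Y_n$. By renaming, choose $\hp_1$ so that it shares with $\hp_2$ only
locations of $\st(V_0)$. There is a model of $\psi$ whose heap lies between
$\hp_2$ and $\hp_1\uplus\hp_2$. A location outside $\st(V_0)$ that dangles in
$\hp_2$ also dangles in this model. By Lemma~\ref{lem:basic}, there are at most
$|V\setminus V_0|$ such locations. Reassign the variables of $V\setminus V_0$
to cover them. The result is still a witness, and $\hp_2$ has a code because it
is a subheap of a model of $\psi$.
\end{proof}

\begin{theorem}\label{th:complexity}
Given progressing, connected and established rules, a vocabulary $\Sigma$ and
formulas $\phi,\psi$, the following problems are \twoexp-complete:
\begin{enumerate}
\item the existence of a frame;
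\item the existence of a lean bi-abduction solution, when $\phi$ is
quantifier-free.
\end{enumerate}
In both cases a solution can be computed if one exists.
\end{theorem}
\begin{proof}
\textbf{Frames.} For each choice of $\st$ on $V$, apply Lemma~\ref{lem:game} to
$\A$ and $\B$, marking the transitions that declare frame roots. A frame exists
iff all these costs are bounded. If $n$ is a common bound, then $Y_n$ is a
frame.

\smallskip\noindent\textbf{Lean solutions.} For each choice of $\st$, we search
for a witness as in Lemma~\ref{lem:witness}. Let $t_2$ be a code of a heap
$\hp_2$ whose dangling locations are in $\st(V)$. Its \emph{summary} is the
pair $(Q_2,D)$, where $Q_2$ is the set of states that $\B$ reaches on $t_2$
without declaring left-over cells, and $D=\dom(\hp_2)\cap\st(V)$. The
conditions on $t_2$ and the set $D$ are computed by a deterministic automaton
of exponential size. Thus the subset construction yields all summaries, with a
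representative for each, in doubly exponential time.

Let $(\st,\hp_1)\models\phi$ with $\hp_1$ disjoint from $\hp_2$. A location
occurring in both heaps dangles in one of them. As $\phi$ is quantifier-free,
it belongs to $\st(V)$. Up to renaming, the heaps $\hp_1\uplus\hp_2$ are
therefore exactly those with a code $r(t_1,t_2)$, where the root $r$ carries
only the names in $\st(V)$, and $t_1$ belongs to the set $L_D$ of codes in
$L(\A)$ that allocate no element of $D$. Make a state $q_1$ of $\B$ final iff
$r(q_1,q_2)$ leads to an originally final state for some $q_2\in Q_2$. Then
$(\st,\hp_2)$ is a witness iff $L_D$ is nonempty and the cost for the modified
automaton is bounded on $L_D$. This depends only on the summary. By
Lemma~\ref{lem:game}, all summaries can be tested in doubly exponential time.

\smallskip\noindent\textbf{Lower bound.} Entailment between predicate atoms is
\twoexp-hard \cite{EIP20}. The instances constructed there have $\kappa=2$, and
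both sides allocate all the free variables, at distinct locations. They use a
constant $\mathsf{nil}$ that is never allocated. Replace it with a variable
$v$, passed to all predicates, and conjoin $v\mapsto(v,v)$ to both sides. Pick
another free variable $x$, and add to both sides as a disjunct the separating
conjunction of the atoms $y\mapsto(x,x)$, for all free variables $y$ including
$v$. This disjunct has no common model with the other ones. We obtain an
equivalent entailment $\phi\models\psi$ in which $\phi$ is satisfiable and
quantifier-free. If it is valid, then $\emp$ is a frame and $(\emp,\emp)$ is a
lean solution.

Conversely, a model of $\phi$ or $\psi$ allocates $\st(V_0)$, has no dangling
location, and has all its cells reachable from $\st(V_0)$. Inside any larger
heap, it is therefore exactly the part reachable from $\st(V_0)$. Let $(X,Y)$
be any bi-abduction solution; a frame gives one with $X=\emp$. Take a model
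$(\st,\hp_2)$ of $X$ compatible with $\phi$. Then $\st$ is injective on $V_0$
and $\hp_2$ allocates no location of $\st(V_0)$. So every model of $\phi$ can
be renamed into some $(\st,\hp_1)$ with $\hp_1$ disjoint from $\hp_2$. The
model of $\psi$ contained in $\hp_1\uplus\hp_2$ must be $\hp_1$. Hence
$\phi\models\psi$.
\end{proof}

The time bound concerns the decision problems. Writing out $Y_n$ may take
longer.

\subsection{Partially Unfolded Atoms}

We now allow solutions to use new predicates. An \emph{extension} of $\R$ adds
rules for new predicates only, and must remain progressing, connected and
established. We show that one extension is sufficient. It consists of one-hole
versions of the partially unfolded atoms of \cite{EP22}, with the semantic
matching of arguments used for the contexts of \cite{EIP21}.

For predicates $p,q$ of $\R$, where $q$ has a predicate-free unfolding,
introduce a predicate $p^q(\vec x,\vec y)$. It describes the unfoldings of
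$p(\vec x)$ in which one atom $q(\vec y)$ is omitted. For each rule of $p$ and
each occurrence of a predicate atom $r(\vec z)$ in its body, $p^q$ has a rule
in which this occurrence is replaced with $r^q(\vec z,\vec y)$. If $r=q$, it
also has a rule in which the occurrence is replaced with the equations
$\vec z\approx\vec y$. Let $\R^+$ be the resulting set of rules and let
$\Sigma^+$ be the set of all its predicates.

The set $\R^+$ is computable in polynomial time, and is progressing and
connected. To see that it is established, complete an unfolding of $p^q$ with
an unfolding of the omitted atom, and follow the chain of equations that
establishes an existential variable. If the chain enters the added part, then
it does so through an argument of the omitted atom, which is equated with a
variable of $\vec y$.

\begin{theorem}\label{th:contexts}
A frame exists over some extension of $\R$ iff one exists over $\Sigma^+$. The
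same holds for lean solutions. Hence both problems of
Theorem~\ref{th:complexity} remain \twoexp-complete if solutions may use the
predicates of an arbitrary extension.
\end{theorem}
\begin{proof}
Let $(X,Y)$ be a lean solution over an extension, or let $Y$ be a frame and
$X=\emp$. Take $\hp_1,\hp_2,\hp_3$ as in Definition~\ref{def:problems}, and a
parse of $\hp_1$ for $\phi$. Consider an edge of the forest with exactly one
end in $\hp_3$. Its child dangles either in $\hp_3$ or in the model
$(\hp_1\setminus\hp_3)\uplus\hp_2$ of $\psi$. By Lemma~\ref{lem:basic}, there
are at most $b=\size(Y)+\size(\psi)$ such edges. Thus $\hp_3$ consists of at
most $\size(\phi)+b$ connected parts of the forest. Together they have at most
$b$ \emph{holes}, that is, children outside $\hp_3$.

In each part, remove the cells that are least common ancestors of two distinct
holes. At most $b$ cells are removed, and at most $\size(\phi)+b+\kappa b$
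parts remain. Each of them has at most one child outside itself, since the
least common ancestor of two such children would have been removed. It is
therefore a model of a predicate $p$ or $p^q$. So $\hp_3$ satisfies the formula
$Y_n$ for $\Sigma^+$, with $n=\size(\phi)+(\kappa+2)b$.

This proves the assertion for frames. For lean solutions, it shows that every
model of $X$ compatible with $\phi$ is a witness for $\Sigma^+$, and we
conclude as in Lemma~\ref{lem:witness}. The lower bound in
Theorem~\ref{th:complexity} does not depend on the vocabulary.
\end{proof}

For instance, the second problem of Example~\ref{ex:frame} has the frame
$\emp\vee\exists y.\,\tree^{\tree}(x,y)$.

\section{Extending the Syntax With Unknowns}

The frames $Y_n$ say little about the heap. To ask for a frame that is strong
enough for its later uses, we must let it occur on left-hand sides as well. We
add atoms $X(\vec u)$ to the syntax, where $X$ is an \emph{unknown}. Each
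unknown has a nonempty tuple $\vec x$ of formal parameters and a vocabulary
$\Sigma_X$.

\begin{definition}
A \emph{system} is a finite set of sequents $\phi\vdash\psi$, where $\phi$ and
$\psi$ are formulas that may contain unknowns. It is \emph{recursion-free} if
the unknowns can be linearly ordered so that, in each sequent, all those on the
left strictly precede all those on the right.
\end{definition}

\begin{example}
Let $C_1,C_2$ be procedures with contracts $\{\psi_i\}\,C_i\,\{\psi_i'\}$ that
do not modify $\vec x$. To derive $\{\phi\}\,C_1;C_2\,\{\chi\}$ with one use of
the frame rule at each call, one must solve the recursion-free system
\[
\phi\vdash\psi_1*X_1(\vec x),\qquad
\psi_1'*X_1(\vec x)\vdash\psi_2*X_2(\vec x),\qquad
\psi_2'*X_2(\vec x)\vdash\chi .
\]
\end{example}

A position $i$ of a predicate $p$ is \emph{visible} if $\st(x_i)\in\loc(\hp)$
in every model $(\st,\hp)$ of $p(\vec x)$. This is decidable by
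Lemmas~\ref{lem:basic} and \ref{lem:mso}. All positions of $\pt$, $\ls$ and
$\tree$ are visible. A parameter used only in disequations is a typical example
of one that is not.

\begin{definition}\label{def:proper}
A formula is \emph{proper} if each of its disjuncts $\exists\vec z.\,\theta$,
with $\theta$ quantifier-free, satisfies two conditions:
\begin{enumerate}
\item[(P1)] every model of $\theta$ allocates all the variables of $\vec z$;
\item[(P2)] these variables occur in predicate atoms only at visible positions.
\end{enumerate}
A \emph{solution} of a system assigns to each unknown $X$ a proper
$\Sigma_X$-formula, with free variables among the parameters of $X$, so that
all the sequents become valid entailments.
\end{definition}

Condition (P1) asks that the definition of $X$ be established. Quantifier-free
formulas are proper, and so is $\exists z.\,\ls(x,z)*\ls(z,y)$. Dangling
locations must be passed as parameters, but their values need not be known in
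advance, as in $\phi\vdash\exists\vec z.\,(\psi*X(\vec x,\vec z))$.

We represent symbolic heaps by finite structures, so that MSO formulas can
speak about them.

\begin{definition}
A \emph{diagram} $G$ over $\vec x$ has a finite set of vertices, a map sending
each variable of $\vec x$ to a vertex, called its \emph{source}, and a finite
set of edges. Each edge $e$ has a predicate $p_e$ and a tuple $\vec v_e$ of
vertices, of matching arity. Vertices that are not sources are \emph{inner},
and each of them must lie on an edge.

A \emph{realization} of $G$ in $(\st,\hp)$ consists of an injection $\nu$ from
vertices to locations, mapping the source of each $x$ to $\st(x)$, and a
partition $\hp=\biguplus_e\hp_e$ such that $\hp_e$ satisfies
$p_e(\nu(\vec v_e))$. We write $(\st,\hp)\models G$ if there is one. The
diagram is \emph{proper} if its inner vertices occur only at visible positions
and are allocated in every realization.
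\end{definition}

As a structure, a diagram has its vertices and edges as elements. It has unary
relations for sources and predicates, and a binary relation for each argument
position.

A diagram can be written as a symbolic heap with a complete set of equations
and disequations. Conversely, a case analysis on the equalities between
variables turns any formula into a finite disjunction of diagrams. An inner
vertex that would lie on no edge is deleted, since it can always be given a
fresh value. Both translations preserve properness, and we use them implicitly.
(In a proper formula, a case with such a vertex is unsatisfiable by (P1), and
is discarded.) The empty disjunction stands for $x_1\not\approx x_1$.

\begin{lemma}\label{lem:proper}
One can compute an MSO sentence that defines the proper diagrams. In every
realization of a proper diagram, each inner vertex is allocated in $\hp_e$ for
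some edge $e$ on which it lies.
\end{lemma}
\begin{proof}
Give the vertices of an edge $e$ distinct values. A \emph{pattern} of $e$ is
the set of those that are allocated in some fixed model of $p_e(\vec v_e)$. The
patterns depend only on $p_e$ and on the repetitions in $\vec v_e$, and they
are computable by Lemmas~\ref{lem:basic} and \ref{lem:mso}. A \emph{selection}
is a choice of pairwise disjoint patterns, one for each edge.

Every realization induces a selection. Conversely, given a selection, choose a
model for each edge, using fresh locations for everything except the vertices
of that edge. This is a realization in which the allocated vertices are exactly
those in the chosen patterns. Thus all realizations allocate the inner vertices
iff all selections cover them. This is an MSO property, and it implies the
second assertion. The condition on visible positions is first-order.
\end{proof}

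\section{The Decision Procedure}

\subsection{Unknowns on the Right-Hand Side}

For a set $\D$ of diagrams, let $\D^n$ be the disjunction of those with at most
$n$ edges. There are finitely many of them, up to isomorphism.

\begin{lemma}\label{lem:cover}
Let $\D$ be an MSO-definable set of proper diagrams over $\vec x$. The
following property $M_\D(\vec x,H,Z)$ is definable: some diagram of $\D$ has a
realization in the cells of $H$ for which $Z$ is the set of values of the first
arguments of the edges. In this case the diagram has $|Z|$ edges.
\end{lemma}
\begin{proof}
We describe a realization by existentially quantified sets. For each
$j\leq\kappa$, one set selects cells of $H$ whose $j$-th field is in $H$. The
connected components of $H$ along the selected fields are called \emph{parts}.
Each part must contain exactly one element of $Z$, and further sets label this
element with a predicate $p$. Each position $i$ of $p$ receives exactly one
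value, in one of two ways. Either the element of $Z$ has a label $(i,x_l)$, and
the value is that of $x_l$. Or one cell of the part has a label $(i,j)$ with
$0\leq j\leq\kappa$, and the value is the $j$-th entry of this cell. We require
that the first value be the element of $Z$ and, using Lemma~\ref{lem:mso}, that
the part satisfy $p$ with these values.

These data determine a diagram and a realization. The edges are the elements of
$Z$, and the vertices are the values of the positions and of $\vec x$. The
diagram is obtained by an MSO transduction that uses two copies of the carrier.
We can therefore require that it belong to $\D$.

Every realization of a diagram of $\D$ arises in this way. Indeed, each $\hp_e$
is connected, so selecting the fields that stay inside one $\hp_e$ yields the
right parts. An argument of $e$ is either a source, or an inner vertex at a
visible position. In the latter case its value is an entry of a cell of
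$\hp_e$. Finally, the first argument of $e$ is allocated in $\hp_e$, so
distinct edges give distinct elements of $Z$.
\end{proof}

Suppose that each unknown $Y$ of a formula $\psi$ is given an MSO-definable set
$\D_Y$ of proper diagrams. We write $\psi^n$ for the result of replacing each
$Y$ with $\D_Y^n$.

\begin{lemma}\label{lem:right}
There is a definable property $F_\psi(Z)$ such that, for every class of
store-heap pairs, $\cost{F_\psi}$ is bounded on the class iff there is an $n$
such that all its members satisfy $\psi^n$.
\end{lemma}
\begin{proof}
Define $F_\psi(H,Z)$ by induction on $\psi$. For an ordinary atom, use
Lemma~\ref{lem:mso} and require $Z=\emptyset$. For $Y(\vec u)$, use
$M_{\D_Y}(\vec u,H,Z)$. A separating conjunction partitions both $H$ and $Z$.
Disjunctions and quantifiers are translated as themselves. Finally, take
$H=\dom(\hp)$. If $\cost{F_\psi}\leq n$, then $\psi^n$ holds. If $\psi^n$
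holds, then $\cost{F_\psi}\leq rn$, where $r$ is the number of occurrences of
unknowns in $\psi$.
\end{proof}

\subsection{Unknowns on the Left-Hand Side}

On the left of a sequent, we may split disjunctions, replace existential
variables with fresh free ones, and perform a case analysis on the equalities
between free variables. This preserves solutions and recursion-freeness. We may
thus assume that every sequent has the form
\begin{equation}\label{eq:normal}
G_0(\vec u)*X_1(\vec u_1)*\dots*X_m(\vec u_m)\;\vdash\;\psi .
\end{equation}
Here $\vec u$ is nonempty and lists all the free variables, and $G_0$ is a
diagram without inner vertices. The unknowns $X_1,\dots,X_m$ need not be
distinct, and $m$ may be $0$.

Put $\vec u_0=\vec u$. Given diagrams $G_1,\dots,G_m$ for these unknowns, let
$\mathit{Mod}(G_1,\dots,G_m)$ be the class of triples $(\st,\hp,H)$ such that
$\hp=\hp_0\uplus\dots\uplus\hp_m$, $(\st,\hp_i)\models G_i(\vec u_i)$ for all
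$i$, and $H=\dom(\hp_0)$. The component $H$ is only needed for
Theorem~\ref{th:weakest}.

\begin{lemma}\label{lem:left}
Given a definable property $F(\vec u,H,Z)$, one can compute a Boolean
combination of MSO sentences, each about one of $G_1,\dots,G_m$, that holds for
proper diagrams $G_1,\dots,G_m$ iff $\cost F$ is bounded on
$\mathit{Mod}(G_1,\dots,G_m)$.
\end{lemma}
\begin{proof}
Let $I$ be the disjoint union of $G_0,\dots,G_m$, with relations identifying
the components. We express the models as quotients of sums over $I$.

A \emph{piece} is a heap with constants $\vec u$ and $a_1,\dots,a_r$, whose
carrier consists of the locations of the heap and the values of the constants.
Constants are represented by unary relations. The summand for an edge with
predicate $p$ of arity $r$ ranges over the pieces whose heap satisfies
$p(a_1,\dots,a_r)$. The summand for a vertex ranges over the pieces with $r=1$
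and an empty heap, and we identify the vertex with the element $a_1$. In both
cases the values of $\vec u$ are arbitrary. By Lemmas~\ref{lem:basic} and
\ref{lem:mso}, these classes are MSO-definable and have bounded tree width.

In a sum, let $\sim$ be the least equivalence relation that identifies:
\begin{itemize}
\item all the copies of each constant of $\vec u$;
\item the constant $a_j$ of an edge with the $j$-th vertex of that edge;
\item the source of the $j$-th parameter of $G_i$ with the $j$-th constant of
$\vec u_i$.
\end{itemize}
The sum is \emph{coherent} if $\sim$ identifies no two distinct elements of one
piece, no two distinct vertices of one $G_i$, and no two distinct allocated
elements. The quotient of a coherent sum is a heap with values for $\vec u$. We
let $H$ be the set of its cells that come from edges of $G_0$.

We claim that, up to renaming, these quotients are exactly the members of
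$\mathit{Mod}(G_1,\dots,G_m)$. In a quotient, each piece is embedded
injectively, the heaps of the pieces are disjoint, and the vertices of each
$G_i$ are distinct. Hence each $G_i(\vec u_i)$ is realized.

Conversely, take a member of the class, with a realization of each $G_i$. The
realizations and the store determine a piece for every edge and vertex. Let
$\pi$ be the natural map from their sum to the locations. It is injective on
each piece and constant on each class of $\sim$. It suffices to show that the
preimage of each location $\ell$ lies in one class. If $\ell=\st(u)$ with $u$
in $\vec u$, then the preimage consists of the copies of $u$. Otherwise, we
show that every element $a$ of the preimage is equivalent to an allocated one,
of which there is at most one. Suppose that $a$ is not allocated in its piece.
By Lemma~\ref{lem:basic}, it is one of the constants $a_j$, so it is equivalent
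to a vertex $v$ of some $G_i$. This vertex is inner, because
$\ell\notin\st(\vec u)$. By Lemma~\ref{lem:proper}, $\ell$ is allocated by an
edge on which $v$ lies. The corresponding constant of that edge is allocated
and equivalent to $a$. This proves the claim.

Both $\sim$ and coherence are MSO-definable in the sum. So there is an MSO
formula $F^*(Z)$ stating that, if the sum is coherent, then the image of $Z$
satisfies $F$ in the quotient. The cost $\cost{F^*}$ is $0$ on incoherent sums.
On a coherent sum it equals the cost $\cost F$ of the quotient, since one may
pick one element in each class. Lemma~\ref{lem:sums} now gives an MSO sentence
about $I$. By the composition theorem, this sentence is equivalent to a Boolean
combination of sentences about $G_0,\dots,G_m$. Those about the fixed diagram
$G_0$ can be evaluated.
\end{proof}

\subsection{Solving Systems}

\begin{theorem}\label{th:main}
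Given progressing, connected and established rules and a recursion-free system,
one can decide whether the system has a solution in proper formulas, and
compute such a solution if it does.
\end{theorem}
\begin{proof}
Put the sequents in the form (\ref{eq:normal}). We describe a procedure that
makes finitely many choices, each among finitely many possibilities. It defines
an MSO-definable set $\D_X$ of proper diagrams for each unknown $X$, from the
last unknown to the first.

Consider a sequent (\ref{eq:normal}) such that $\D_Y$ has been defined for all
unknowns $Y$ of $\psi$. Call a tuple of proper diagrams $G_1,\dots,G_m$
\emph{good} if
\[
G_0(\vec u)*G_1(\vec u_1)*\dots*G_m(\vec u_m)\models\psi^n
\quad\text{for some }n .
\]
By Lemmas~\ref{lem:right} and \ref{lem:left}, goodness is expressed by a
computable Boolean combination of sentences, each attached to one occurrence of
an unknown on the left. We fix such a combination and call it the \emph{test}
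of the sequent.

When the procedure reaches $X$, the tests of all sequents with $X$ on the left
are available, because the system is recursion-free. Let $\Theta_X$ be the
finite set of sentences attached to occurrences of $X$. The \emph{profile} of a
diagram is the set of sentences of $\Theta_X$ that it satisfies. The procedure
chooses a set $T_X$ of subsets of $\Theta_X$, and lets $\D_X$ be the set of
proper diagrams over $\Sigma_X$ whose profile is in $T_X$. This set is
MSO-definable by Lemma~\ref{lem:proper}. At the end, the procedure accepts if
every test is true for every way of assigning a member of $T_X$ to each
occurrence of each unknown $X$ on the left of its sequent. It does not need to
know which members of $T_X$ are profiles of actual diagrams.

\emph{Completeness.} Given a solution, write its formulas as disjunctions of
proper diagrams, and let $n$ bound their numbers of edges. At the stage of $X$,
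choose for $T_X$ the set of profiles of the diagrams of $X$. Then the formula
assigned to $X$ entails $\D_X^n$. Every assignment considered in a test is
realized by a tuple of diagrams of the solution. Since the sequent is valid and
all connectives are monotone, this tuple is good. Thus the procedure accepts.

\emph{Soundness.} Suppose that the procedure accepts. Then every tuple of
diagrams from the appropriate sets $\D_X$ is good. We assign to each unknown
$X$ a formula $\D_X^{n_X}$, this time from the first unknown to the last.
Consider a sequent with $X$ on the right. The unknowns on its left have already
been assigned finite disjunctions of diagrams. Only finitely many tuples arise
from them, and all are good, so the left-hand side entails $\psi^n$ for some
least $n$. Let $n_X$ be the maximum of these numbers over all such sequents, or
$0$ if there is none. By monotonicity, every sequent with an unknown on the
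right becomes valid. So does every other sequent, since $\psi^n=\psi$ in that
case.

Finally, entailment is decidable, so suitable numbers $n_X$ can be found by
enumeration.
\end{proof}

In the following application, properness is automatic.

\begin{corollary}\label{cor:interp}
Assume that all positions of the predicates in $\Sigma$ are visible. Given a
formula $\phi$ and a quantifier-free formula $\psi$, one can decide whether
there is a $\Sigma$-formula $\theta$ with $\phi\models\theta\models\psi$, and
compute one if so. In particular, one can decide whether a predicate atom is
equivalent to a $\Sigma$-formula.
\end{corollary}
\begin{proof}
Let $\vec x$ be a nonempty tuple containing the free variables of $\phi$ and
$\psi$. Given $\theta$, quantify its other free variables existentially, and
write the result as a disjunction of diagrams. Both entailments are preserved.
In a realization of one of these diagrams, the value of an inner vertex belongs
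to $\loc(\hp)\setminus\st(\vec x)$. Since $(\st,\hp)\models\psi$, it is
allocated, by Lemma~\ref{lem:basic}. So the diagrams are proper, and it
suffices to solve the system $\phi\vdash X(\vec x)$, $X(\vec x)\vdash\psi$.
\end{proof}

\subsection{Weakest Antiframes}

The antiframes of Lemma~\ref{lem:witness} describe a single heap, whereas a
program analysis prefers weak ones \cite{CDOY11}. Fix $\Sigma$, a
quantifier-free formula $\phi$, a formula $\psi$, and a nonempty tuple $\vec x$
containing their free variables. A \emph{proper lean antiframe} is a proper
$\Sigma$-formula $X$, with free variables in $\vec x$, such that $(X,Y)$ is a
lean solution for some $Y$. Let $W$ be the class of all models of such formulas
that are compatible with $\phi$. A proper lean antiframe is \emph{weakest} if
it holds in every member of $W$.

\begin{theorem}\label{th:weakest}
For quantifier-free $\phi$, one can decide whether there is a weakest proper
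lean antiframe, and compute one if so.
\end{theorem}
\begin{proof}
Let $F(\vec x,H,Z)$ state that the heap has a split whose left-over cells are
in $H$ and whose set of frame roots is $Z$. This property is definable: divide
the left-over cells into parts as in Lemma~\ref{lem:cover}, and require each
part to satisfy $\exists\vec y.\,p(z,\vec y)$, where $p\in\Sigma$ and $z$ is
its element of $Z$. Write $\phi$ as a disjunction of diagrams $G_0$ without
inner vertices. Let $\D$ be the set of proper diagrams $G$ over $\Sigma$ such
that $\cost F$ is bounded on $\mathit{Mod}(G)$ for each $G_0$. It is
MSO-definable by Lemmas~\ref{lem:proper} and \ref{lem:left}. A proper formula
is a lean antiframe iff all its diagrams are in $\D$ and it has a model
compatible with $\phi$.

Let $\D_0$ be the set of $G\in\D$ that have only $\pt$-edges and for which
$\phi*G$ is satisfiable. This set is also MSO-definable, because
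$\mathit{Mod}(G)$ is empty iff the cost of the false property is bounded on it.
We claim that $W$ is the class of models of diagrams in $\D_0$. Each such
diagram is a lean antiframe. Its models are identical up to renaming, so they
are all compatible with $\phi$. Conversely, a member of $W$ has all its
dangling locations in $\st(\vec x)$, by (P1) and Lemma~\ref{lem:basic}. Its
exact description is thus a proper diagram, which entails a lean antiframe and
so belongs to $\D_0$.

By Lemma~\ref{lem:cover}, $W$ is MSO-definable. It has bounded tree width,
since its heaps are subheaps of models of $\psi$. A weakest antiframe exists
iff $W$ is nonempty and all its members satisfy $\D^n$ for some $n$, in which
case $\D^n$ is one. Lemma~\ref{lem:right} and Corollary~\ref{cor:bounded}
decide this condition and provide $n$.
\end{proof}

\section{Undecidability Results}

We show that neither leanness nor recursion-freeness can simply be dropped.
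Without leanness, different models of $\phi$ may use different, overlapping
parts of the antiframe. The first proof exploits this. It encodes derivations
of grammars as trees with linked leaves, as is done in \cite{MPZ23} for logics
with additional connectives.

\begin{theorem}\label{th:undec}
The existence of a bi-abduction solution is undecidable for progressing,
connected and established rules. This holds even if $\kappa=2$, the formulas
$\phi$ and $\psi$ are quantifier-free symbolic heaps, and the input contains no
equation or disequation. It holds for any choice of the vocabulary, and also if
extensions are allowed.
\end{theorem}
\begin{proof}
It is undecidable whether two context-free grammars in Chomsky normal form over
$\{a,b\}$ generate a common word. Assume that their nonterminals are disjoint,
and let $S_1,S_2$ be their start symbols. We use $a$ and $b$ as variables. For
each production $A\to BC$, and each production $A\to c$ with $c\in\{a,b\}$,
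take respectively the rule
\begin{align*}
A(x,l,r,a,b)&\Leftarrow\exists y,z,m.\;
x\mapsto(y,z)*B(y,l,m,a,b)*C(z,m,r,a,b),\\
A(x,l,r,a,b)&\Leftarrow x\mapsto(l,l)*\pt(l,r,c).
\end{align*}
These rules are established, since every unfolding allocates the first two
parameters. A model of $A(x,l,r,a,b)$ consists of two parts. One is a list of
$n$ cells from $l$ to $r$, linked by first fields, whose second fields spell a
word derived from $A$. The other is a derivation tree with $2n-1$ cells. With
$\vec v=(w,x_1,x_2,f,e,a,b)$, add the rules
\[
\begin{array}{l@{\qquad}l}
p(\vec v)\Leftarrow w\mapsto(x_1,a) &
q(\vec v)\Leftarrow w\mapsto(x_1,a)*S_1(x_1,f,e,a,b)\\
p(\vec v)\Leftarrow w\mapsto(x_2,b) &
q(\vec v)\Leftarrow w\mapsto(x_2,b)*S_2(x_2,f,e,a,b).
\end{array}
\]
Let $\gamma=a\mapsto(a,a)*b\mapsto(b,b)*e\mapsto(e,e)$, and put
$\phi=\gamma*p(\vec v)$ and $\psi=\gamma*q(\vec v)$.

Suppose that the grammars generate a common word of length $n$. Let $X$ be a
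separating conjunction of points-to atoms that describes one list from $f$ to
$e$ spelling this word, and two derivation trees above it, with roots $x_1$ and
$x_2$. In every model of $\phi*X$, the formula $\psi$ holds after one of the
two trees is removed. We obtain a solution by taking for $Y$ a separating
conjunction of $2n-1$ formulas $\exists x,y,z.\,x\mapsto(y,z)$.

Conversely, let $(X,Y)$ be any solution, and let $(\st,\hp_2)$ be a model of
$X$ compatible with $\phi$. The locations $\st(a),\st(b),\st(e),\st(w)$ are
distinct and are not allocated in $\hp_2$. So both rules of $p$ yield models of
$\phi$ disjoint from $\hp_2$. When the $i$-th rule is used, the cell $\st(w)$
forces $\psi$ to use the $i$-th rule of $q$. Hence $\hp_2$ contains a model of
$S_i(x_i,f,e,a,b)$, for both $i=1$ and $i=2$. In each of them, the list is the
path that starts at $\st(f)$ and follows first fields until it leaves
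$\dom(\hp_2)$ at $\st(e)$. The two lists coincide, and spell a common word.
\end{proof}

\begin{theorem}\label{th:rec}
Solvability is undecidable for systems that are not required to be
recursion-free, even if $\kappa=1$ and $\pt$ is the only predicate.
\end{theorem}
\begin{proof}
It is undecidable whether a two-counter machine, started with empty counters,
reaches only finitely many configurations. Take an unknown $X_q(x,y,e)$ for
each state $q$. The counter values $(i,j)$ are encoded by two disjoint lists of
$i$ and $j$ cells, leading from $x$ and from $y$ to the unallocated location
$e$. A list with no cell starts at $e$. The initial state $q_0$ gives the
sequent $\emp\vdash X_{q_0}(e,e,e)$. An increment of the first counter gives
\[
z\mapsto(x)*z\not\approx e*X_q(x,y,e)\;\vdash\;X_{q'}(z,y,e),
\]
and a zero test, with a decrement in the nonzero case, gives
\[
X_q(x,y,e)\;\vdash\;(x\approx e*X_{q'}(x,y,e))\vee
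\exists z.\,(x\mapsto(z)*X_{q''}(z,y,e)).
\]
The second counter is treated symmetrically. By induction on computations, in
any solution the formula for $X_q$ holds in the encodings of all reachable
configurations with state $q$. The models of a $\{\pt\}$-formula have bounded
size, so there are finitely many such configurations. Conversely, if there are
finitely many, then the disjunctions of their exact descriptions are proper and
form a solution.
\end{proof}

\section{Discussion}

In the fragment of \cite{IRS13}, deciding whether a frame exists has the same
complexity as checking an entailment, and so does lean bi-abduction with a
quantifier-free left-hand side. By Theorem~\ref{th:undec}, no terminating
extension of the calculus of \cite{EP22} can be sound and complete for
unrestricted bi-abduction. Lean solutions are a target that such an extension
can reach, and Theorem~\ref{th:contexts} shows that partial unfoldings provide
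the predicates needed for it. It would be useful to have a goal-directed
procedure for this target. It would have to detect that no bound on the number
of left-over atoms exists, which is the role of the game in
Lemma~\ref{lem:game}.

Several questions remain open. The procedure of Theorem~\ref{th:main} uses the
composition theorem repeatedly, and we obtain no elementary bound on its
running time. The theorem concerns proper solutions only: (P2) is used to
recover a diagram from one of its models, and (P1) to control the sharing of
locations between atoms. We have treated predicate invention for a single
entailment, but not for systems. Finally, the results do not extend to
arbitrary theories. A system without unknowns is a set of entailments, and
these are already undecidable with an order or a successor relation on
locations \cite{EP22b}.

\end{document}
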